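\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Closed forms and short recurrences for Markovian networks of infinite server queues with batch Poisson arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
In this paper, we ask when the equilibrium occupancy distribution of a network of infinite server queues has a closed form, and when it obeys recurrence relations of bounded length. The network is open and Markovian, batches arrive at a constant rate, their sizes are Poisson, negative binomial or logarithmic, and their members choose entry points independently. We prove that the joint probability generating function is differentially algebraic if and only if the decay rates governing the location of a customer are simple and have rational ratios. Linear recurrences of bounded length with polynomial coefficients exist in exactly two cases, both with negative binomial batches: one simple decay rate with a rational shape parameter, and two simple decay rates in the ratio $1:2$ with a half-integer shape parameter. For logarithmic batches and negative binomial batches of integer shape, we also classify the total occupancy of an arbitrary set of queues, which covers phase-type service times. In particular, the generating function of the $\text{M}^\text{X}/\text{E}_2/\infty$ queue with geometric batches satisfies no algebraic differential equation.

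\section{Introduction}

The probability generating function (PGF) of the number of customers in an $\text{M}^\text{X}/\text{G}/\infty$ queue is the exponential of an integral, as has been known since the work of Shanbhag \cite{shanbhag} and Brown and Ross \cite{brown}. Probabilities are harder to obtain. Explicit results for exponential service times were given by Reynolds \cite{reynolds}, and for fixed batch sizes by Daw and Pender \cite{daw}. Willmot and Drekic \cite{willmot1,willmot2} applied the recursion of Panjer \cite{panjer} to batch sizes in the family of Sundt and Jewell \cite{sundt}. Mehra and Taylor \cite{mt} extended both the PGF and the recursion to open networks, and worked out the recursion for binomial, Poisson, negative binomial and logarithmic batches.

For the last three of these laws, each step of the recursion sums over all smaller states, and each weight in the sum is an integral. This effort is sometimes unnecessary. A single exponential queue with geometric batches has a negative binomial equilibrium distribution, and hence a two-term recurrence, and Panjer's recursion can be shortened for certain claim distributions in risk theory \cite{depril,hipp}. A natural question is which \emph{networks} admit a recurrence of bounded length or, failing that, a PGF in closed form. The question already arises for two queues in tandem, which form a standard model of bursty gene transcription \cite{singh}. Gorin and Pachter \cite{gorin} state, without proof, that the relevant integral has no closed form for geometric batches, and they develop approximations to it. We know of no earlier proof of a negative statement of this kind.

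Here, we answer the question for Markovian networks with a constant arrival rate and these three batch laws. We follow the approach taken for reflected Brownian motion by Bousquet-M\'elou et al.\ \cite{bm}, and classify a PGF by the differential equations that it satisfies. Linear equations correspond to recurrences of bounded length. A function that satisfies no algebraic differential equation cannot be built from elementary, Bessel, hypergeometric or similar functions by finitely many arithmetic operations, compositions and indefinite integrations. The model and these notions are described in Section \ref{sec:model}.

The answer depends on the decay rates of the Markov chain followed by a single customer. We show in Theorem \ref{thm:DA} that the equilibrium PGF is differentially algebraic exactly when these rates are simple and have rational ratios. Theorem \ref{thm:DF} lists the networks with recurrences of bounded length. Apart from networks that behave like a single exponential queue, there is one family, with rates in the ratio $1:2$ and negative binomial batches of half-integer shape. Both proofs examine the primes in the denominators of the factorial cumulants. This method goes back to Eisenstein and to Hurwitz \cite{hurwitz}, and was developed by Mahler \cite{mahler} and by Sibuya and Sperber \cite{ss}.

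A marginal distribution may be simple when the joint distribution is not, so marginals need a separate argument. In Theorem \ref{thm:marginal} we classify the total occupancy of any set of queues, for logarithmic batches and negative binomial batches of integer shape. We derive a difference equation and use it to exclude differential equations, a strategy that originates in H\"older's theorem on the gamma function (see \cite{hs}). The independence that we need comes from a theorem of Ax \cite{ax}. The result applies to the $\text{M}^\text{X}/\text{PH}/\infty$ queue and to the model of malarial relapses in \cite{mehra} (Section \ref{sec:special}). Finally, Theorem \ref{thm:transient} transfers each classification to the transient distribution, at all but countably many times.

\section{Model structure} \label{sec:model}

We specialise the model of \cite[Section 5.1.1]{mt} to a network of $J$ infinite server queues with the following properties.
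\begin{itemize}
\item Batches arrive in a Poisson process of constant rate $\lambda>0$.
\item Batch sizes are independent, with one of the PGFs
\begin{equation} \label{eq:laws}
G(z)=e^{-\nu(1-z)}, \qquad G(z)=\big[1+\nu(1-z)\big]^{-r}, \qquad G(z)=1-\frac{\log[1+\nu(1-z)]}{\log(1+\nu)},
\end{equation}
where $\nu>0$. These are the Poisson law, the negative binomial law of shape $r>0$, and the logarithmic law, to which we assign $r=0$.
\item Each customer independently chooses a first queue according to a probability row vector $\mathbf{p}$. The customer then follows a continuous-time Markov chain with sub-generator $A$ on $\{1,\dots,J\}$, and eventually leaves from any starting point.
\end{itemize}
Modifying the probability of an empty batch only changes $\lambda$, so zero-inflated laws are included.

Let $q_k(t)=(\mathbf{p}e^{At})_k$ be the probability that a customer is in queue $k$ a time $t$ after arrival. Let $\chi$ be the monic polynomial of least degree with $\mathbf{p}\chi(-A)=\mathbf{0}$. We call its roots, counted with multiplicity, the \emph{decay rates}. They have positive real parts. For queues in parallel they are the distinct service rates in use, and are simple. For queues in tandem with rates $\mu_j$, entered at the first queue, $\chi(s)=\prod_j(s-\mu_j)$.

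Write $V$ for the complex span of $q_1,\dots,q_J$. This space has dimension $\deg\chi$ and is annihilated by $\chi(-d/dt)$. It therefore has the basis
\begin{equation} \label{eq:basis}
t^le^{-\delta t}, \qquad \delta \text{ a decay rate}, \quad 0\le l<\text{multiplicity of }\delta.
\end{equation}

For notational convenience, put $x_k=1-z_k$ and
\[
h(y):=1-G(1-y)=-\kappa\sum_{k\ge1}\frac{e_k}{k!}(-\nu y)^k .
\]
Here $\kappa>0$ is a constant, $e_k=1$ for Poisson batches, and $e_k=\prod_{m=1}^{k-1}(r+m)$ otherwise. By \cite[Theorems 3.1 and 4.1]{mt}, the vector of queue lengths has a limiting probability mass function (PMF) $\pi$ with PGF
\[
\phi(\mathbf{z})=e^{-\lambda F(\bx)}, \qquad F(\bx)=\int_0^\infty h\Big(\sum_{k=1}^Jx_kq_k(t)\Big)\,dt .
\]
This PGF is holomorphic near the closed unit polydisc, so its expansions at $\mathbf{z}=\mathbf{0}$ and at $\bx=\mathbf{0}$ satisfy the same differential equations. For $q=\sum_kc_kq_k\in V$, the restriction of $F$ to the line with direction $\mathbf{c}$ is
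\begin{equation} \label{eq:Fq}
F_q(x):=F(x\mathbf{c})=\int_0^\infty h\big(xq(t)\big)\,dt=-\kappa\sum_{k\ge1}\frac{e_k}{k!}(-\nu x)^k\int_0^\infty q(t)^k\,dt .
\end{equation}

A function is \emph{D-finite} if its partial derivatives of all orders span a finite-dimensional space over $\C(\bx)$. It is \emph{differentially algebraic} (D-algebraic) if they generate a field of finite transcendence degree over $\C$. Equivalently, in each variable it satisfies a non-trivial linear (respectively, polynomial) differential equation with coefficients in $\C[\bx]$; see \cite{lipshitz,bm,rubel}. A function is D-algebraic if and only if its exponential is.

We say that $\pi$, extended by zero to $\Z^J$, obeys \emph{recurrences of bounded length} if for each $j$ there are finitely many polynomials $a_\mathbf{i}$, not all zero, such that
\[
\sum_{\mathbf{i}}a_\mathbf{i}(n_j)\,\pi(\mathbf{n}-\mathbf{i})=0 \qquad\text{for all }\mathbf{n}\in\Z^J .
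\]
The recursion in \cite[Theorem 5.1]{mt} has this shape, but with infinitely many $\mathbf{i}$. The displayed relation says that $\sum_\mathbf{i}a_\mathbf{i}(z_j\partial_{z_j})\mathbf{z}^\mathbf{i}$ annihilates $\phi$. Hence recurrences of bounded length exist if and only if $\phi$ is D-finite. For binomial or other bounded batches, $F$ is a polynomial and $\phi$ is always D-finite, which is why we omit them.

Throughout, $\theta$ denotes $\sum_kx_k\partial_{x_k}$, or $x\,d/dx$ in one variable.

\begin{lemma} \label{lem:lines}
If $\phi$ is D-algebraic (respectively, D-finite), then so is $e^{-\lambda F_q}$ for every $q\in V$.
\end{lemma}

\begin{proof}
The operator $\theta$ commutes with restriction to lines through $\bx=\mathbf{0}$. If $\phi$ is D-algebraic, then $\phi,\theta\phi,\theta^2\phi,\dots$ satisfy a non-trivial polynomial relation with constant coefficients, and this holds on every line.

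If $\phi$ is D-finite, they satisfy a non-trivial linear relation over $\C[\bx]$. So a fixed finite family of the series $x^j\theta^ie^{-\lambda F(x\mathbf{c})}$ is linearly dependent over $\C$ for a dense set of directions $\mathbf{c}$. Dependence means that all maximal minors of the matrix of Taylor coefficients vanish. These minors are continuous in $\mathbf{c}$, so they vanish for all $\mathbf{c}$.
\end{proof}

\section{Necessary and sufficient conditions for a differentially algebraic PGF} \label{sec:DA}

We begin with a form of the classical observation of Hurwitz \cite{hurwitz} (see also \cite{mahler}) that the denominators of a D-algebraic series are controlled by the values of one polynomial. Valuations are non-archimedean and written additively.

\begin{lemma} \label{lem:hurwitz}
Let $f=\sum_nf_nx^n$ be D-algebraic. There exist an integer $n_0\ge1$, a finitely generated ring $R\subset\C$ whose fraction field contains every $f_n$, and a polynomial $\ell$ over $R$ with no integer zeros above $n_0$, such that
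\begin{equation} \label{eq:hurwitz}
v(f_n)\ge-n\sum_{n_0<m\le n}\frac{v(\ell(m))}{m-n_0}
\end{equation}
for every $n$ and every valuation $v$ that is non-negative on $R$.
\end{lemma}

\begin{proof}
Choose a non-zero polynomial $P(x,Y_0,\dots,Y_d)$ that vanishes at $Y_i=\theta^if$ and has least total degree in the $Y_i$. The series obtained from $\partial P/\partial Y_i$ by this substitution are then not all zero. Let $s$ be their least order, let $c_i$ be their coefficients of $x^s$, and set $\ell(n)=\sum_ic_in^i$. Take $n_0>s$ beyond the integer zeros of $\ell$, and write $f=f^\circ+x^{n_0}g$ with $g=\sum_{n\ge1}g_nx^n$ and $g_n=f_{n_0+n}$. Taylor expansion about the polynomial $f^\circ$ gives
\[
0=P(x,f^\circ,\dots,\theta^df^\circ)+x^{n_0+s}\ell(\theta+n_0)g+x^{n_0+s+1}\Phi_0(x,g,\dots,\theta^dg)
\]
for a polynomial $\Phi_0$. Since $g(0)=0$, the first term is divisible by $x^{n_0+s+1}$. Thus $\ell(\theta+n_0)g=x\Phi(x,g,\dots,\theta^dg)$ for a polynomial $\Phi$.

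Let $R$ be generated by the coefficients of $f^\circ$, $\ell$ and $\Phi$. Then $\ell(n_0+n)g_n$ is an $R$-linear combination of products $g_{n_1}\cdots g_{n_l}$ with $n_1+\dots+n_l\le n-1$. By induction, $v(g_n)\ge-\sum_{m=1}^n\lfloor n/m\rfloor\,v(\ell(n_0+m))$, which implies (\ref{eq:hurwitz}).
\end{proof}

The next lemma treats two test series. In the first, a single prime divides a denominator to too high a power. (For rational $e_k$, this case can also be deduced from \cite{ss}.) In the second, too many different primes occur.

\begin{lemma} \label{lem:series}
For each batch law in (\ref{eq:laws}) and each $\alpha\in\C\setminus\Q$, neither of the series
\[
f^{(1)}(x)=\sum_{k\ge1}\frac{e_k\,x^k}{k^{k+1}}, \qquad f^{(2)}(x)=\sum_{k\ge1}\frac{e_k\,x^k}{\prod_{j=0}^k(k\alpha+j)}
\]
is D-algebraic.
\end{lemma}

\begin{proof}
Suppose that one of them, $f$, is D-algebraic, and take $n_0$, $R$ and $\ell$ from Lemma \ref{lem:hurwitz}. Put $\beta(m)=(m+r)\ell(m)$, reading $r=0$ in the Poisson case. Enlarge $R$ to contain $r$, $\alpha$, the numbers $1/(m+r)$ for $1\le m\le n_0$, and the inverse of the leading coefficient of $\ell$.

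Choose a transcendence basis $\bxi\subset R$ of its fraction field over $\Q$, with $\alpha\in\bxi$ if $\alpha$ is transcendental. Let $K\supset R$ be a finite Galois extension of $\Q(\bxi)$, and enlarge $R$ once more so that it is stable under the Galois group. Being finitely generated, $R$ is contained in the integral closure of $\Z[\bxi,1/b_0]$ for some non-zero $b_0\in\Z[\bxi]$.

The norm of $\beta(m)$ from $K$ to $\Q(\bxi)$ has the form $B(m,\bxi)/b(\bxi)$, where $B$ and $b$ are fixed polynomials with integer coefficients, and $B(m,\bxi)\ne0$ for $m>n_0$. Call a valuation $v$ of $K$ \emph{admissible} if it is non-negative on $R$. For such $v$, and $m>n_0$,
\begin{equation} \label{eq:admissible}
0\le v(\ell(m))\le v(\beta(m))\le v(B(m,\bxi)), \qquad 0\le v(e_k)\le\sum_{n_0<m\le k}v(\beta(m)).
\end{equation}

For a prime $p$, the Gauss valuation of $\Q(\bxi)$ assigns to an integer polynomial the least $p$-adic order of its coefficients. We call its extensions to $K$ \emph{$p$-adic}. They are all admissible when $p$ is large, because then $v(b_0)=0$. Let $\Delta_m$ be the greatest common divisor of the coefficients of $B(m,\cdot)$. There is a constant $C\ge1$ such that $1\le\Delta_m\le m^C$ for $m>n_0$, and $v(B(m,\bxi))=\operatorname{ord}_p\Delta_m$ for every $p$-adic $v$.

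\emph{The first series.} Let $p$ be a large prime and let $v$ be $p$-adic. The integers in $(n_0,p]$ are distinct in the residue field, and the leading coefficient of $\beta$ is a unit. So at most $\deg\beta$ of these integers have $v(\beta(m))>0$. Each such $m$ satisfies $p\le\Delta_m\le m^C\le p^C$, whence $m\ge p^{1/C}$ and $v(\beta(m))\le C$. Equations (\ref{eq:hurwitz}) and (\ref{eq:admissible}) give $v(f_p)\ge-O(p^{1-1/C})$ and $v(e_p)=O(1)$. This contradicts $v(f_p)=v(e_p)-p-1$.

\emph{The second series.} For admissible $v$ and integers $0<j<k\le N$, we have the implication
\begin{equation} \label{eq:key}
v(k\alpha+j)>0\quad\Longrightarrow\quad v(B(m,\bxi))>0\ \text{ for some } m\in(n_0,N].
\end{equation}
Indeed, if the conclusion fails then $v(e_k)=0$ and $v(f_k)\ge0$ by (\ref{eq:hurwitz}) and (\ref{eq:admissible}). Every factor of the denominator of $f_k$ lies in $R$, and so must have valuation zero.

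Suppose that $\alpha$ is transcendental. For rational $\rho\in(0,1)$, extend to $K$ the valuation of $\Q(\bxi)$ that counts factors of $\alpha+\rho$. It is admissible for all but finitely many $\rho$. With these exceptions, (\ref{eq:key}) shows that $\alpha+\rho$ divides $\prod_{n_0<m\le N}B(m,\bxi)$ whenever $\rho$ has denominator at most $N$. The number of such $\rho$ is of order $N^2$, while the product has degree $O(N)$. This is a contradiction.

Now suppose that $\alpha$ is algebraic, with conjugates $\alpha_1,\dots,\alpha_d$, where $d\ge2$. Choose an integer $a\neq0$ such that $H(k,j)=a\prod_i(k\alpha_i+j)$ has integer coefficients. By the Chebotarev density theorem, a positive proportion of primes $p$ divide $H(1,w)$ for some integer $w$. Take such a prime, sufficiently large. The Galois group permutes the $\alpha_i$ transitively, so some $p$-adic $v$ has $v(\alpha+w)>0$. Then $v(k\alpha+j)>0$ on the lattice
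\[
\Lambda=\{(k,j)\in\Z^2: j\equiv wk \bmod p\},
\]
which has determinant $p$.

At a non-zero point of $\Lambda$, the value of $H$ is a non-zero multiple of $p$. Such a point therefore has length at least a constant times $p^{1/d}$. By Minkowski's second theorem, $\Lambda$ contains two independent vectors of length $O(p^{1-1/d})$. It follows that $\Lambda$ contains a point with $0<j<k\le C'p^{1-1/d}$, where $C'$ does not depend on $p$.

Given $X$, put $N=\lceil C'X^{1-1/d}\rceil$. By (\ref{eq:key}), each of these primes $p\le X$ divides $\prod_{n_0<m\le N}\Delta_m$. This product is at most $N^{CN}$, so it has $O(X^{1-1/d}\log X)$ prime factors. The number of primes in question is of order $X/\log X$, which is again a contradiction.
\end{proof}

\begin{theorem}[Differential algebraicity of the joint PGF] \label{thm:DA}
For each batch law in (\ref{eq:laws}), the PGF $\phi$ is D-algebraic if and only if the decay rates are simple and all their ratios are rational. In that case $\log\phi$ is D-finite.
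\end{theorem}

\begin{proof}
If $\delta$ is a repeated decay rate, then $q(t)=te^{-\delta t}$ lies in $V$ by (\ref{eq:basis}), and $\int_0^\infty q^k\,dt=k!/(k\delta)^{k+1}$. If $\delta_1\ne\delta_2$ are decay rates, then $q(t)=e^{-\delta_1t}-e^{-\delta_2t}$ lies in $V$, and with $\alpha=\delta_1/(\delta_2-\delta_1)$,
\begin{equation} \label{eq:beta}
\int_0^\infty q^k\,dt=\frac1{\delta_2-\delta_1}\sum_{j=0}^k\binom kj\frac{(-1)^j}{k\alpha+j}=\frac{k!}{(\delta_2-\delta_1)\prod_{j=0}^k(k\alpha+j)} .
\end{equation}
By (\ref{eq:Fq}), $F_q$ equals $f^{(1)}$ in the first case and $f^{(2)}$ in the second, up to a constant factor and a rescaling of $x$. Since $\alpha$ is rational exactly when $\delta_1/\delta_2$ is, necessity follows from Lemmas \ref{lem:lines} and \ref{lem:series}.

Conversely, suppose that the condition holds. The decay rates are closed under conjugation and have positive real parts, so they are real. They are thus positive integer multiples of some $\gamma>0$, and $q_k(t)=P_k(e^{-\gamma t})$ for polynomials with $P_k(0)=0$. Therefore
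\begin{equation} \label{eq:period}
F(\bx)=\frac1\gamma\int_0^1h\Big(\sum_{k=1}^Jx_kP_k(u)\Big)\frac{du}{u}.
\end{equation}
The function $h$ is D-finite, and the integrand is holomorphic near $\{\mathbf{0}\}\times[0,1]$. D-finiteness is preserved by polynomial substitution and by integration in one variable between constant limits \cite{lipshitz,zeilberger}. Hence $F$ is D-finite and $\phi$ is D-algebraic.
\end{proof}

\section{Recurrence relations of bounded length} \label{sec:DF}

Here, we use two known results. Singer \cite{singer} proved that if a function $y$ of one variable and $\exp\int y$ are both D-finite, then $y$ is algebraic. Eisenstein's theorem implies that if an algebraic power series has rational coefficients, then only finitely many primes divide their reduced denominators.

\begin{theorem}[Networks with short recurrences] \label{thm:DF}
For the batch laws in (\ref{eq:laws}), the PMF $\pi$ obeys recurrences of bounded length if and only if the batch law is negative binomial and, for some $\delta>0$, either
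\begin{enumerate}
\item[(i)] $\chi(s)=s-\delta$ and $r$ is rational, or
\item[(ii)] $\chi(s)=(s-\delta)(s-2\delta)$ and $r\in\{\frac12,\frac32,\frac52,\dots\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For sufficiency, it is enough to show that the first partial derivatives of $F$ are algebraic. Every derivative of $\phi$ is then $\phi$ times an element of one finite extension of $\C(\bx)$. In case (i),
\[
F(\bx)=\frac1\delta\int_0^{\mathbf{p}\cdot\bx}\frac{h(y)}{y}\,dy,
\]
and $h$ is algebraic.

In case (ii), write $\nu\sum_kx_kq_k(t)=y_1e^{-\delta t}+y_2e^{-2\delta t}$, where $y_1,y_2$ are linear forms in $\bx$. Indicating the shape by a superscript, we have
\begin{equation} \label{eq:half}
F^{[1/2]}(\bx)=\frac1\delta\int_0^1\bigg(1-\frac1{\sqrt{1+y_1u+y_2u^2}}\bigg)\frac{du}u=\frac1\delta\log\frac{2+y_1+2\sqrt{1+y_1+y_2}}4,
\end{equation}
because $\log\big(2+y_1u+2\sqrt{1+y_1u+y_2u^2}\big)$ is an antiderivative. The identity $h^{[r+1]}=h^{[r]}+r^{-1}\theta h^{[r]}$ gives $F^{[r+1]}=F^{[r]}+r^{-1}\theta F^{[r]}$. By induction, $F^{[r]}-F^{[1/2]}$ is algebraic for every half-integer $r$.

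Now suppose that $\phi$ is D-finite. By Theorem \ref{thm:DA}, the decay rates are simple and positive, with rational ratios. For every $q\in V$, the series $F_q$ is D-finite, by the argument used for (\ref{eq:period}). So is $e^{-\lambda F_q}$, by Lemma \ref{lem:lines}. Singer's theorem shows that $\theta F_q$ is algebraic.

Taking $q=e^{-\delta t}$ for a decay rate $\delta$ gives $\theta F_q=h/\delta$. Thus $h$ is algebraic, so the batch law is negative binomial with rational shape, say $r=r_1/r_2$ in lowest terms. If there is only one decay rate, we are in case (i).

Otherwise, take two decay rates with ratio $a/b<1$ in lowest terms, and put $c=b-a$. We apply (\ref{eq:beta}) with $\alpha=a/c$ and rescale $\theta F_q$. This shows that
\begin{equation} \label{eq:eisenstein}
\sum_{k\ge1}\frac{\prod_{i=0}^{k-1}(r_1+ir_2)}{\prod_{j=1}^k(ka+jc)}\,x^k
\end{equation}
is algebraic. By Dirichlet's theorem there are arbitrarily large primes $p\equiv-r_1\pmod{r_2}$. As $a$ and $c$ are coprime, we can choose $k$ with $p/b\le k<p/b+c$ and $ka\equiv p\pmod c$. For large $p$ we have $ka<p\le kb$, so $p=ka+jc$ for some $1\le j\le k$. Hence $p$ divides the denominator of the $k$th term of (\ref{eq:eisenstein}).

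By Eisenstein's theorem, for large $p$ it also divides a factor $r_1+ir_2$ of the numerator. These factors are at most $r_2p/b+O(1)$, so $r_2\ge2$. A positive multiple of $p$ that is congruent to $r_1$ modulo $r_2$ is at least $(r_2-1)p$. Letting $p\to\infty$, we obtain $r_2-1\le r_2/b$, that is,
\[
(b-1)(r_2-1)\le1 .
\]
Therefore $b=r_2=2$. The shape is a half-integer, and any two decay rates are in the ratio $1:2$. In particular there are only two of them, and we are in case (ii).
\end{proof}

\section{The total occupancy of a set of queues} \label{sec:marginal}

Fix $\mathcal{I}\subseteq\{1,\dots,J\}$ and suppose that $q=\sum_{k\in\mathcal{I}}q_k$ is not identically zero. The equilibrium number of customers in $\mathcal{I}$ has PGF
\[
\psi(z)=e^{-\lambda F_q(1-z)} .
\]
By treating phases as queues, we obtain in this way the length of any queue in a network with phase-type service times. We can no longer choose a convenient element of $V$, as we did above. Throughout this section, the batch law is logarithmic ($r=0$) or negative binomial with $r\in\{1,2,\dots\}$.

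Write
\[
q(t)=\sum_iP_i(t)e^{-\delta_it},
\]
with distinct $\delta_i$ and non-zero polynomials $P_i$. The function $q$ is positive on $(0,\infty)$. One exponent, which we denote by $\delta$, is real and smaller than the real parts of all the others. To see this, discard the queues that cannot be reached or that do not lead to $\mathcal{I}$, which leaves $q$ unchanged. By the Perron--Frobenius theorem applied to $A+cI$ for large $c$, the remaining matrix $A$ has a real eigenvalue $-\delta$, and its other eigenvalues have smaller real parts. The vectors $\mathbf{p}e^A$ and $e^A\mathbf{1}_\mathcal{I}$ are positive. So $q(t+2)$ is at least a constant times $\sum_{j,k}(e^{At})_{jk}\ge e^{-\delta t}$, and $\delta$ occurs in $q$.

Call $q$ \emph{periodic} if it has a non-zero complex period $\omega$. Every $P_i$ is then constant and $\delta_i\omega\in2\pi i\Z$, so every $\delta_i$ is a positive rational multiple of $\delta$. Thus $q$ is periodic if and only if it is a polynomial in $e^{-\gamma t}$ for some $\gamma>0$.

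We first reduce to geometric batches. Set
\[
f(x)=\int_0^\infty\frac{xq(t)}{1+xq(t)}\,dt, \qquad \varrho(s)=s(s+1)\cdots(s+r-1),
\]
with $\varrho=1$ when $r=0$. Since $ke_k/k!=\varrho(k)/r!$, Equation (\ref{eq:Fq}) gives
\begin{equation} \label{eq:reduce}
(\theta F_q)(x/\nu)=\frac{\kappa}{r!}\,\varrho(\theta)f(x).
\end{equation}
This holds near $0$, and by analytic continuation for all $x>0$.

We study $f$ near infinity in the variable $L=\log x$. Let $\mathcal{O}$ be the ring of functions that are holomorphic on a union of half-strips $\{\re L>c_Y,\ |\im L|<Y\}$, one for each $Y>0$. Two functions are identified if they agree for large real $L$. This ring is an integral domain. Its fraction field carries the derivation $\partial=d/dL$, whose constants are $\C$, and the automorphism
\[
(\sigma g)(L)=g(L+2\pi i).
\]

In every horizontal strip, $-q'(t)/q(t)\to\delta$ uniformly as $\re t\to\infty$. Sufficiently far to the right, $-\log q$ is therefore injective on the strip, and by Rouch\'e's theorem its image contains a half-strip of proportional width. Its inverse is an element $\tau\in\mathcal{O}$ with
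\begin{equation} \label{eq:tau}
q(\tau(L))=e^{-L}, \qquad \tau'(L)\to1/\delta\quad\text{uniformly in horizontal strips as }\re L\to\infty .
\end{equation}
If $q$ has a zero of order $m_0\ge1$ at the origin, let $\eta(L)$ be the small positive solution of $q(\eta)=e^{-L}$. It is a convergent power series in $e^{-L/m_0}$ with no constant term. If $q(0)>0$, put $\eta=0$. In both cases $\eta\in\mathcal{O}$ has only finitely many distinct shifts $\sigma^j\eta$.

\begin{lemma}[A difference equation] \label{lem:difference}
The function $f(e^L)$ extends to an element $\Phi$ of $\mathcal{O}$, and $\Psi(L):=\Phi(L-\pi i)/(2\pi i)$ satisfies
\[
\sigma\Psi-\Psi=\tau'-\eta' .
\]
\end{lemma}

\begin{proof}
Put $w=\tau'-\eta'$. For large $s_0$, the set of $t\ge0$ with $q(t)<e^{-s_0}$ consists of a half-line and, if $q(0)=0$, an interval at the origin. The function $q$ is monotone on each. Substituting $q(t)=e^{-s}$ there, we obtain
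\[
f(e^L)=\Phi_0(L)+\int_{s_0}^\infty\frac{w(s)}{1+e^{s-L}}\,ds .
\]
The contribution $\Phi_0$ of the remaining compact set is holomorphic and $2\pi i$-periodic for $\re L>s_0$.

Given $Y\ge\pi$, choose $c>s_0$ so that $w$ is holomorphic and bounded for $\re s\ge c$, $|\im s|\le Y$. For $|b|\le Y$, let $\Gamma_b$ be the polygonal path from $s_0$ through $c$ and $c+ib$ to $+\infty+ib$. The integral along $\Gamma_b$ is holomorphic for $\re L>c$, $|\im L-b|<\pi$. By Cauchy's theorem, these functions agree where their domains overlap. This gives the extension $\Phi$.

For real $L>c$, the difference $\Phi(L+\pi i)-\Phi(L-\pi i)$ is the integral of $w(s)/(1-e^{s-L})$ along $\Gamma_\pi-\Gamma_{-\pi}$. This contour passes clockwise around the single pole $s=L$, where the residue is $-w(L)$. The difference is therefore $2\pi i\,w(L)$.
\end{proof}

\begin{lemma} \label{lem:linear}
If $q$ is not periodic, then $\tau',\sigma\tau',\sigma^2\tau',\dots$ are linearly independent over $\C$.
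\end{lemma}

\begin{proof}
Let $\mathcal{P}$ be the ring of elements of $\mathcal{O}$ that are fixed by some positive power of $\sigma$. It contains $e^{cL}$ for rational $c$. Choose a $\Q$-subspace $\mathcal{B}$ with $\C=\Q\oplus\mathcal{B}$, give it a total order compatible with addition, and form the ring
\[
\mathcal{N}=\bigoplus_{\beta\in\mathcal{B}}\mathcal{P}[L]\,e^{\beta L}.
\]
The sum is direct, and the powers of $L$ are independent over $\mathcal{P}$. Indeed, suppose that $\sigma^N$ fixes all the coefficients in a finite expression. Its components are then generalised eigenvectors of $\sigma^N$ with the distinct eigenvalues $e^{2\pi iN\beta}$, and $\sigma^N-1$ lowers the degree of a polynomial in $L$ with these coefficients by exactly one. Note also that $\partial$ maps each summand to itself without raising the degree in $L$.

Suppose that the shifts of $\tau'$ are dependent. Then a non-zero polynomial in $\sigma$ annihilates $\tau$, so $\tau$ is a finite sum of generalised eigenvectors of $\sigma$. Each of these is an exponential $e^{cL}$ times a polynomial in $L$ with $\sigma$-invariant coefficients. Hence $\tau\in\mathcal{N}$.

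Let $\mathcal{K}$ be the fraction field of $\mathcal{N}$. By (\ref{eq:tau}), $\sum_iP_i(\tau)e^{-\delta_i\tau}-e^{-L}=0$, so the functions $e^{c\tau}$, $c\in\C$, are linearly dependent over $\mathcal{K}$. Take a shortest relation, divide by one of its terms, and differentiate. The result is a shorter relation, so each of its terms vanishes. Each term of the divided relation was therefore constant. It follows that $e^{c\tau}=U/W$ for some $c\ne0$ and non-zero $U,W\in\mathcal{N}$, and so
\[
U'W-UW'=c\,\tau'\,UW .
\]

Every exponent $\beta$ on the left lies between the least and greatest exponents of $UW$. Since $\mathcal{N}$ is an integral domain, the only exponent of $\tau'$ is $0$. Comparing degrees in $L$ in the component of greatest exponent now gives $\tau'\in\mathcal{P}$. Thus $\sigma^N\tau-\tau$ is a constant $\omega$ for some $N\ge1$. By (\ref{eq:tau}), $\omega=2\pi iN/\delta$ and $q(\tau+\omega)=q(\tau)$. So $q$ is periodic.
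\end{proof}

We strengthen linear independence to algebraic independence using the following two results.
\begin{itemize}
\item (Ax \cite[Theorem 3]{ax}.) Let $g_1,\dots,g_n$ and non-zero $w_1,\dots,w_n$ lie in a differential field with constants $\C$, and let $w_i'=g_i'w_i$. If the $g_i$ are $\Q$-linearly independent modulo $\C$, then $\C(g_1,\dots,g_n,w_1,\dots,w_n)$ has transcendence degree at least $n+1$ over $\C$.
\item (Rosenlicht \cite[Proposition 4]{rosenlicht}.) Let $\Bbbk\subset E$ be fields of characteristic zero, let $c_1,\dots,c_n\in\Bbbk$ be $\Q$-linearly independent, and let $g\in E$ and $U_1,\dots,U_n\in E\setminus\{0\}$. If $dg+\sum_lc_l\,dU_l/U_l=0$ in the space of differentials $\Omega_{E/\Bbbk}$, then $g$ and all the $U_l$ are algebraic over $\Bbbk$.
\end{itemize}

\begin{lemma} \label{lem:algebraic}
Suppose that $q$ is not periodic. For each $n\ge1$, the function $T_n=\sum_{j=0}^{n-1}\sigma^j\tau$ and its first $n-1$ derivatives are algebraically independent over $\C$.
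\end{lemma}

\begin{proof}
Let $\gamma_1,\dots,\gamma_d$ be a $\Z$-basis of the group generated by the $\delta_i$. Then
\[
q(t)=Q(t,e^{-\gamma_1t},\dots,e^{-\gamma_dt})
\]
for some $Q\in\C[T,X_1^{\pm1},\dots,X_d^{\pm1}]$. On the rational function field $E_*=\C(T,X_1,\dots,X_d)$, differentiation in $t$ is represented by $D=\partial_T-\sum_i\gamma_iX_i\partial_{X_i}$, and $DQ\neq0$.

\emph{Independence of the shifts.} For $0\le j<n$, put $\tau_j=\sigma^j\tau$ and $E_j=\C(\tau_j,e^{-\gamma_1\tau_j},\dots,e^{-\gamma_d\tau_j})$. By Lemma \ref{lem:linear}, the $nd$ functions $\gamma_i\tau_j$ are $\Q$-linearly independent modulo constants. Ax's theorem for a single $j$ shows that $T\mapsto\tau_j$, $X_i\mapsto e^{-\gamma_i\tau_j}$ defines an isomorphism $E_*\to E_j$. By (\ref{eq:tau}), it sends $Q$ to $y:=e^{-L}$, and the derivation $\partial_*=-(Q/DQ)D$ to $\partial$.

Each $E_j$ thus has transcendence degree $d$ over $\C(y)$. By Ax's theorem for all $j$ together, their compositum $E$ has transcendence degree at least $nd$ over $\C(y)$. Hence transcendence bases of the $E_j$ over $\C(y)$ together form a transcendence basis of $E$.

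\emph{Choice of a derivation.} We claim that $ZQ/DQ$ is transcendental over $\C(Q)$ for some $Z\in\{\partial_T,X_1\partial_{X_1},\dots,X_d\partial_{X_d}\}$. Suppose not, and let $\Bbbk$ be the algebraic closure of $\C(Q)$ in $E_*$. In $\Omega_{E_*/\Bbbk}$ we have
\[
0=\frac{dQ}{DQ}=a_0\,dT+\sum_{i=1}^da_i\frac{dX_i}{X_i},
\]
with $a_0,\dots,a_d\in\Bbbk$ not all zero. Express $a_1,\dots,a_d$ in a $\Z$-basis $(c_l)$ of the group that they generate. The relation becomes $d(a_0T)+\sum_lc_l\,dU_l/U_l=0$, where the $U_l$ are non-constant Laurent monomials in the $X_i$. By Rosenlicht's result, $\Bbbk$ contains either $T$ or a non-constant monomial $U$. We may take the exponents of $U$ to have no common factor.

So $Q$ is algebraic over $\C(T)$ or over $\C(U)$. Both fields are algebraically closed in $E_*$, so $Q$ belongs to one of them. In the first case $q$ is a polynomial in $t$, which is impossible. In the second, $q$ is periodic. This proves the claim.

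For this $Z$, set $\widetilde Z=Z-(ZQ/DQ)D$. Then $\widetilde ZQ=0$, and $\widetilde ZT$ is transcendental over $\C(Q)$. Since $Z$ commutes with $D$, the commutator $[\widetilde Z,\partial_*]$ is a multiple of $D$. It annihilates $Q$, because $\partial_*Q=-Q$. As $DQ\ne0$, the commutator is zero.

\emph{A Wronskian.} By the first step, for each $j$ there is a $\C(y)$-derivation $Z_j$ of $E$ that acts as $\widetilde Z$ on $E_j$ and vanishes on the other $E_i$. It commutes with $\partial$ on each of these fields, and hence on $E$. The elements $u_j=Z_j\tau_j\in E_j$ are transcendental over $\C(y)$. They are therefore algebraically independent, and in particular linearly independent over $\C$. Now
\[
Z_j\big(\partial^kT_n\big)=\partial^ku_j, \qquad 0\le j,k<n .
\]
The determinant of this matrix is the Wronskian of $u_0,\dots,u_{n-1}$, which is non-zero. The lemma follows from the Jacobian criterion.
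\end{proof}

\begin{theorem}[Total occupancy] \label{thm:marginal}
Suppose that the batch law is logarithmic, or negative binomial with integer shape.
\begin{enumerate}
\item[(a)] The PGF $\psi$ is D-algebraic if and only if $q(t)=P(e^{-\gamma t})$ for a polynomial $P$ and some $\gamma>0$. For negative binomial batches, $\psi$ is then an elementary function.
\item[(b)] The PGF $\psi$ is D-finite if and only if the batch law is negative binomial and $q(t)=ce^{-\delta t}$ for a constant $c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{lem:difference} gives, for every $n\ge1$,
\begin{equation} \label{eq:telescope}
\sigma^n\Psi-\Psi=T_n'-\sum_{j=0}^{n-1}\sigma^j\eta' .
\end{equation}

(a) Suppose that $\psi$ is D-algebraic. By (\ref{eq:reduce}), so are $f$ and $\Psi$. All the shifts $\sigma^n\Psi$ generate differential fields of the same finite transcendence degree. The function $\eta$ is also D-algebraic, since either $\eta=0$ or $\eta'=-q(\eta)/q'(\eta)$, and it has finitely many shifts. By (\ref{eq:telescope}), the transcendence degree of the field generated by $T_n',T_n'',\dots$ is bounded in $n$. Lemma \ref{lem:algebraic} shows that $q$ is periodic, as required.

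Conversely, if $q(t)=P(e^{-\gamma t})$, then $F_q(x)=\gamma^{-1}\int_0^1h(xP(u))\,du/u$ is D-finite, as in (\ref{eq:period}). For $r\ge1$ the integrand is rational. Partial fractions then express $F_q$ through algebraic functions and their logarithms.

(b) If $r\ge1$ and $q=ce^{-\delta t}$, then $\theta F_q=h(cx)/\delta$ is rational, so $\psi$ is D-finite.

Suppose conversely that $\psi$ is D-finite. By (a), $q(t)=P(e^{-\gamma t})$ and $F_q$ is D-finite. By Singer's theorem and (\ref{eq:reduce}), $\varrho(\theta)f$ is algebraic. It has a Puiseux expansion at infinity, so $\varrho(\partial)\Psi$ is fixed by $\sigma^n$ for some $n\ge1$. For this $n$, the right-hand side $S$ of (\ref{eq:telescope}) is annihilated by $\varrho(\partial)$. Hence $S$ is a polynomial in $y=e^{-L}$, and $S=0$ if $r=0$. But $S\to n/\delta$ as $L\to+\infty$, so $r\ge1$.

Each $\sigma^j\tau'$ equals $P(u)/(\gamma uP'(u))$ for some root $u$ of $P(u)=y$. The same holds for each $\sigma^j\eta'$ if $q(0)=0$. Every branch of this algebraic function tends to $1/(\gamma\deg P)$ as $y\to\infty$. By analytic continuation, as $y\to\infty$ the polynomial $S$ tends to $0$ if $q(0)=0$, and to $n/(\gamma\deg P)$ otherwise. It is therefore constant, and equal to $n/\delta$. Thus $q(0)>0$ and $\delta=\gamma\deg P$. The smallest exponent of $q$ equals the largest, so $q=ce^{-\delta t}$.
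\end{proof}

\subsection{Some special cases} \label{sec:special}

\subsubsection{A single queue with phase-type service times}

When $\mathcal{I}$ contains all the phases, $q$ is the survival function of the service time. Theorem \ref{thm:marginal} with $r=1$ gives the following dichotomy.

\begin{corollary}
Consider the $\text{M}^\text{X}/\text{PH}/\infty$ queue with geometric batches. If the service time has a Laplace transform whose poles are simple and have rational ratios, then the equilibrium PGF is elementary. Otherwise it satisfies no algebraic differential equation. The PMF obeys a recurrence of bounded length if and only if the service time is exponential.
\end{corollary}

For instance, no algebraic differential equation exists for Erlang service times with two or more phases, or for a proper mixture of exponentials with rates $1$ and $\sqrt2$.

\subsubsection{Two queues in tandem}

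Suppose that every customer visits queue 1 and then queue 2, with service rates $\mu_1$ and $\mu_2$. Then $q_2$ is a multiple of $e^{-\mu_1t}-e^{-\mu_2t}$, or of $te^{-\mu_1t}$ if the rates are equal. These are the test functions used in Theorem \ref{thm:DA}. For \emph{every} law in (\ref{eq:laws}), the PGF of the second queue alone is therefore D-algebraic if and only if $\mu_1/\mu_2\in\Q\setminus\{1\}$. With geometric batches this is the transcription model of \cite{singh,gorin}. Its equilibrium PGF has no D-algebraic closed form when the ratio is irrational or equal to $1$. For all other ratios it is elementary, by (\ref{eq:period}).

When $\mu_2=2\mu_1$ and $r=\frac12$, Equation (\ref{eq:half}) yields
\[
\phi(z_1,z_2)=\Bigg[\frac{\big(1+\sqrt{1+\nu(1-z_1)}\big)^2+\nu(1-z_2)}{4}\Bigg]^{-\lambda/\mu_1}.
\]
Setting $z_1=1$, we find that the length of the second queue is exactly negative binomial, with shape $\lambda/\mu_1$ and with $\nu$ replaced by $\nu/4$. Part (b) of Theorem \ref{thm:marginal} thus fails without the assumption of integer shape.

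\subsubsection{Relapses of vivax malaria}

In the network of \cite{mehra}, discussed in \cite[Section 5.1.3]{mt}, each infective bite establishes a geometric number of dormant parasites. Unless it dies first, each parasite passes through $k$ latency queues and a non-latent queue, and then enters a queue that represents an ongoing relapse. Primary infections occupy separate queues. We regard death and clearance as departures.

Suppose that the biting rate is constant, that $k\ge2$, and that the latency queues have a common exit rate. For the relapse queue, the Laplace transform of $q$ is a constant divided by a product of linear factors, at least $k$ of which coincide. So $q$ is not periodic. By Theorem \ref{thm:marginal}, the equilibrium PGF of the number of concurrent relapses satisfies no algebraic differential equation, whatever positive values the rates take.

\section{The transient occupancy distribution}

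For a network that is empty at time $0$, the PGFs $\phi_t$ and $\psi_t$ at time $t$ are obtained by integrating over $[0,t]$ in the definitions of $F$ and $F_q$ \cite[Theorem 3.1]{mt}.

\begin{theorem} \label{thm:transient}
Under the assumptions of Theorems \ref{thm:DA}, \ref{thm:DF} and \ref{thm:marginal}, each condition stated there is sufficient for the corresponding property of $\phi_t$ or $\psi_t$ at every $t>0$. If the condition fails, then the property holds for at most countably many $t$.
\end{theorem}

\begin{proof}
The integrals over $[0,t]$ equal $F(\bx)-F(e^{At}\bx)$ and $F_q-F_{q(t+\cdot)}$. The sufficiency arguments above apply to both terms of each difference.

If the condition fails, then the proofs above show that $e^{-\lambda F_q}$ lacks the property for some $q\in V$. Put
\[
g_t(x)=\exp\Big\{-\lambda\int_0^th\big(xq(s)\big)\,ds\Big\}.
\]
The proof of Lemma \ref{lem:lines} applies to $\phi_t$, so it suffices to show that $g_t$ has the property for at most countably many $t$.

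Suppose otherwise. A differential equation is a linear dependence among finitely many monomials in $x,g_t,g_t',\dots$, and there are only countably many finite families of monomials. So one fixed family, of the appropriate type, is dependent for uncountably many $t$. The Taylor coefficients of $g_t$ are entire functions of $t$. Hence the maximal minors of the coefficient matrix of this family vanish for all $t$. Letting $t\to\infty$ gives an equation of the same type for $e^{-\lambda F_q}$, which is a contradiction.
\end{proof}

\section{Conclusion}

We have classified the equilibrium distributions of Markovian networks of infinite server queues with a constant arrival rate and independently allocated Poisson, negative binomial or logarithmic batches. Theorem \ref{thm:DA} determines when the joint PGF is differentially algebraic, and Theorem \ref{thm:DF} determines when the joint PMF obeys recurrences of bounded length. Theorem \ref{thm:marginal} answers both questions for the total occupancy of any set of queues, when batches are logarithmic or negative binomial with integer shape. We have not classified general marginals for Poisson batches or non-integer shapes, and we do not know whether the exceptional times allowed by Theorem \ref{thm:transient} occur.

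\end{document}
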